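# Arithmetical completeness for quantified intuitionistic belief and knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intuitionistic belief, in the sense of Artemov and Protopopescu, results from a verification that need not disclose a proof. We read $\Box A$ in Heyting arithmetic $\mathsf{HA}$ as "$A$ follows from finitely many instances of a fixed principle", and study the first-order modal logic of this operator in a relational language without equality. If the principle is a true $\Pi_2$ sentence that Peano arithmetic does not prove from true $\Pi_1$ sentences, the logic is exactly quantified $\mathsf{IEL}^-$. If the principle consists of the $\Sigma_1$ instances of a classical tautology, the logic is exactly quantified $\mathsf{IEL}$ if and only if the principle does not follow in $\mathsf{HA}$ from the lesser limited principle of omniscience. This covers Markov's principle and excluded middle for $\Sigma_1$ formulas. In each positive case, one $\Pi_2$ substitution works for all underivable sentences. The proofs rest on the subformula property of infinitary derivations.

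## Introduction

Under the Brouwer–Heyting–Kolmogorov interpretation, a proof of an existential statement supplies a witness. We can, however, have conclusive evidence that a witness exists without having one. A trusted theory may certify that a search will succeed long before the search ends.

Artemov and Protopopescu [3] base their intuitionistic epistemic logics on such verifications. Their logic of belief $\mathsf{IEL}^-$ has the scheme $\mathsf K$ and co-reflection $A\to\Box A$. Their logic of knowledge $\mathsf{IEL}$ adds $\Box A\to\neg\neg A$. Perini Brogi [15] studies an analytic natural deduction calculus in which belief is governed by a single rule.

We ask whether that rule is *complete* for a mathematically given notion of verification. Formal provability is the obvious candidate, but it fails. If $\Box$ is read as a predicate of Gödel numbers satisfying $\mathsf K$ and co-reflection, the diagonal lemma yields $(\Box A\to A)\to A$ (see [22]). This scheme is underivable for belief and inconsistent for knowledge. Quantifiers give a further reason for doubt, since the predicate provability logic of Peano arithmetic $\mathsf{PA}$ is not even recursively enumerable [21].

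Protopopescu [16] obtained arithmetical soundness for the propositional systems by passing through a classical logic of proofs. In the absence of $\Box$, completeness with respect to $\mathsf{HA}$ is de Jongh's theorem, which Leivant [10] proved for full predicate logic.

Here verification is read as an **operator on formulas**. We fix a principle with instances $I(0),I(1),\dots$, and put
$$\Box A\ :=\ \exists y\,\bigl(\forall x\le y\ I(x)\ \to\ A\bigr).$$
The logic of this operator consists of the first-order modal sentences all of whose arithmetical substitution instances are provable in $\mathsf{HA}$. For a relational language without equality, we prove the following.

- **Belief** (Theorem 15). If $\forall x\,I(x)$ is a true $\Pi_2$ sentence that $\mathsf{PA}$ does not prove from true $\Pi_1$ sentences, the logic is exactly quantified $\mathsf{IEL}^-$. An example is the principle that every search certified by $\mathsf{PA}$ succeeds.
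- **Knowledge** (Theorem 19). If $I$ enumerates the $\Sigma_1$ instances of a classical tautology $\theta$, the logic is exactly quantified $\mathsf{IEL}$ if and only if the principle does not follow in $\mathsf{HA}$ from the lesser limited principle of omniscience $\mathsf{LLPO}$. This is a decidable condition on $\theta$.
- **Uniformity.** In each positive case, a single substitution of $\Pi_2$ formulas serves for all sentences, even after every true $\Pi_1$ sentence is added to $\mathsf{HA}$.

Section 1 presents the calculi and their interpretations. Section 2 normalizes arithmetical proofs and bounds the numbers that occur along their branches. Section 3 uses these derivations to prove the two theorems and their corollaries. We end with related work and open questions.

## 1 Systems $\mathsf{QIEL}^-$ and $\mathsf{QIEL}$

### 1.1 The calculi

The modal language has countably many predicate letters of each arity, together with $\bot,\wedge,\vee,\to,\forall,\exists,\Box$. It has no equality and no function symbols.

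**Definition 1.** $\mathsf{QIEL}^-$ extends intuitionistic first-order natural deduction by the rule of [15]:
$$\frac{\Box A_1\quad\cdots\quad\Box A_n\qquad \begin{matrix}[A_1,\dots,A_n],\Delta\\ \vdots\\ B\end{matrix}}{\Box B}\qquad(n\ge0).$$
The assumptions $A_1,\dots,A_n$ are discharged, and $\Delta$ is arbitrary. The system $\mathsf{QIEL}$ also allows us to infer $\bot$ from $\Box\bot$.

The last rule is equivalent to the scheme $\Box A\to\neg\neg A$ [3]. Reading $\Box$ as $\neg\neg$ turns deductions of either system into intuitionistic ones. In particular, neither system derives $\Box\bot$ or $\Box P\to P$.

For a finite set $\Theta$, put $\Theta^\circ=\Theta\cup\{B:\Box B\in\Theta\}$. The completeness proofs use the modal rules only through the next lemma.

**Lemma 2.** In either system, $\Theta\nvdash\Box C$ implies $\Theta^\circ\nvdash C$. In $\mathsf{QIEL}$, $\Theta\nvdash\bot$ implies $\Theta^\circ\nvdash\bot$.

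*Proof.* One $\Box$-introduction turns a deduction of $C$ from $\Theta^\circ$ into a deduction of $\Box C$ from $\Theta$. For the second claim, take $C=\bot$. ∎

### 1.2 Arithmetical interpretations

We formulate $\mathsf{HA}$ with symbols for the primitive recursive functions, so that primitive recursive relations are expressed by atomic formulas. Absurdity is $0=1$. We write $\mathsf{HA}^+$ for $\mathsf{HA}$ together with all true $\Pi_1$ sentences. The code of a sequence bounds its entries $(x)_1,(x)_2,\dots$.

Let $x{\downarrow}$ be the formula $\exists z\,T(x,0,z)$, where $T$ is Kleene's predicate. If program $x$ halts, $|x|$ denotes the unique such $z$. The code of a computation is assumed to exceed both its program and its output.

**Definition 3.** We consider two kinds of formula $H(y)$.

1. For $D(x)=\exists z\,d(x,z)$ with $d$ atomic,
$$H_D(y):=\forall x\,D(\min(x,y)).$$
2. For a classical propositional tautology $\theta(p_1,\dots,p_r)$ with $r\ge1$,
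$$H_\theta(y):=\forall x\ \theta\bigl(\min((x)_1,y){\downarrow},\dots,\min((x)_r,y){\downarrow}\bigr).$$

A *substitution* assigns to each predicate letter $P$ an arithmetical formula $P^*$ with the same argument places. Given $H$, it extends to all modal formulas by commuting with connectives and quantifiers, and by
$$(\Box A)^*:=\exists y\,(H(y)\to A^*)\qquad(y\text{ fresh}).$$
The *logic of $H$* is the set of sentences $A$ such that $\mathsf{HA}\vdash A^*$ for every substitution.

Thus $H(y)$ asserts all instances with arguments at most $y$. The use of $\min$ in place of a bounded quantifier only simplifies the subformulas.

**Proposition 4 (Soundness).** The logic of $H_D$ contains $\mathsf{QIEL}^-$. The logic of $H_\theta$ contains $\mathsf{QIEL}$.

*Proof.* We argue by induction on deductions. In $\mathsf{HA}$, $H(y)$ implies $H(y')$ for $y'\le y$. Given witnesses $y_1,\dots,y_n$ for the premises $(\Box A_i)^*$, their sum is therefore a witness for $(\Box B)^*$.

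For $H_\theta$, Glivenko's theorem gives the double negation of each instance. Bounded universal quantifiers commute with double negation, by induction on the bound. Hence $\mathsf{HA}\vdash\forall y\,\neg\neg H_\theta(y)$, which refutes $(\Box\bot)^*$. ∎

## 2 Normalization for arithmetical deductions

The tools of this section are standard. We follow the continuous cut elimination of Mints [11] and Buchholz [4], and include proofs for the form we need.

### 2.1 Cut elimination

A sequent $\Gamma\Rightarrow\chi$ consists of a finite set of arithmetical sentences, its *hypotheses*, and one sentence, its *goal*. Closed terms are identified with their values.

**Definition 5.** A sequent is an *axiom* if its goal is a true atomic sentence or one of its hypotheses is a false atomic sentence. The logical rules have the premises below. In a right rule the principal sentence is the goal. In a left rule it belongs to $\Gamma$, and the goal is $\chi$.

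| Principal sentence | Right rule | Left rule |
|---|---|---|
| $\varphi_0\wedge\varphi_1$ | $\Gamma\Rightarrow\varphi_i$ for both $i$ | $\Gamma,\varphi_i\Rightarrow\chi$ for one $i$ |
| $\varphi_0\vee\varphi_1$ | $\Gamma\Rightarrow\varphi_i$ for one $i$ | $\Gamma,\varphi_i\Rightarrow\chi$ for both $i$ |
| $\varphi\to\psi$ | $\Gamma,\varphi\Rightarrow\psi$ | $\Gamma\Rightarrow\varphi$ and $\Gamma,\psi\Rightarrow\chi$ |
| $\forall x\,\varphi$ | $\Gamma\Rightarrow\varphi(k)$ for all $k$ | $\Gamma,\varphi(k)\Rightarrow\chi$ for one $k$ |
| $\exists x\,\varphi$ | $\Gamma\Rightarrow\varphi(k)$ for one $k$ | $\Gamma,\varphi(k)\Rightarrow\chi$ for all $k$ |

In $\forall$-left and $\exists$-right, $k$ is the *witness* of the inference. We also have cut, and a repetition rule whose only premise equals its conclusion.

Premises are indexed from $0$, so that nodes are finite sequences $\sigma$ of numbers. A *derivation* labels each node with a sequent, an inference, and an ordinal $o(\sigma)<\varepsilon_0$ that strictly decreases from conclusion to premises. We identify nodes and ordinals with their codes when comparing them with numbers.

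**Proposition 6.** If $\mathsf{HA}^+\vdash\varphi$, then ${}\Rightarrow\varphi$ has a primitive recursive cut-free derivation.

*Proof.* Take a finite intuitionistic sequent proof of $\varphi$ from closed axioms, and substitute numerals for its free variables. This gives a derivation of finite height. A true universal sentence with quantifier-free matrix has a derivation of finite height. An induction axiom has one of height below $\omega\cdot2$, obtained by applying the induction step $k$ times in the $k$-th premise. Cutting out the axioms gives a derivation of $\varphi$ with cuts of bounded complexity. It is primitive recursive, since only finitely many function symbols occur.

Weakening does not affect ordinals, and we use it tacitly. Let $d$ derive $\Gamma\Rightarrow\psi$ and let $e$ derive $\Gamma,\psi\Rightarrow\chi$, both with cuts simpler than $\psi$. Write $d_i,e_i$ for their immediate subderivations. Define a derivation $\mathrm{Red}(d,e)$ of $\Gamma\Rightarrow\chi$ by the first applicable clause.

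1. If $\Gamma\Rightarrow\chi$ is an axiom, stop.
2. If $d$ ends in a left rule, a repetition or a cut, use the same rule. Keep the first premise of a cut or of $\to$-left, and replace every other $d_i$ by $\mathrm{Red}(d_i,e)$.
3. If $\psi$ is not principal in the last rule of $e$, apply that rule to the $\mathrm{Red}(d,e_i)$.
4. Otherwise $\psi$ is principal on both sides. If it is an implication, cut $\mathrm{Red}(d,e_0)$ against $d_0$, and cut the result against $\mathrm{Red}(d,e_1)$. In the other cases, cut the matching pair $d_i$ and $\mathrm{Red}(d,e_j)$ on a component of $\psi$.

Label $\mathrm{Red}(d,e)$ with the natural sum of three copies each of $o(d)$ and $o(e)$. This leaves room for the intermediate cut in clause 4.

Now define $\mathrm{El}(d)$, with label $\omega^{o(d)}$. If $d$ ends in a cut of the maximal complexity, $\mathrm{El}(d)$ is a repetition with premise $\mathrm{Red}(\mathrm{El}(d_0),\mathrm{El}(d_1))$. Otherwise it applies the last inference of $d$ to the $\mathrm{El}(d_i)$. This lowers the maximal complexity of cuts.

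Each subderivation of the result is denoted by a finite expression, built from nodes of the original derivation by weakening, cut, $\mathrm{Red}$ and $\mathrm{El}$. Its last inference and the expressions for its premises are computed by structural recursion on that expression. Thus $\mathrm{El}$ preserves primitive recursiveness, and finitely many applications remove all cuts. ∎

### 2.2 Bounds along branches

"Provably recursive" always refers to $\mathsf{PA}$. We use three classical facts about the theory $\mathsf{ACA}_0$: it proves König's lemma, it proves the well-foundedness of each fixed ordinal below $\varepsilon_0$, and it is conservative over $\mathsf{PA}$ (see [18]).

**Lemma 7.** Fix a primitive recursive derivation and a non-decreasing recursive function $f$ with $f(m)\ge m$. There is a recursive function $f^\sharp$, with $f^\sharp(m)\ge m$, that has the following property. If $\sigma_0,\dots,\sigma_l$ are consecutive nodes of a branch and
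$$\sigma_j\le m_j,\qquad m_0\le m,\qquad m_{j+1}\le f(m_j),$$
then $m_l\le f^\sharp(m)$. If $f$ is provably recursive, so is $f^\sharp$.

*Proof.* Let $\alpha$ label the root. For given $m$, consider all sequences $\tau_0,\dots,\tau_l$ with $\tau_j\le f^j(m)$ and $\alpha\ge o(\tau_0)>\dots>o(\tau_l)$. They form a finitely branching tree without infinite branches. So there is a least $\ell(m)$ for which no such sequence has $l=\ell(m)$. Put $f^\sharp(m)=f^{\ell(m)}(m)$. When $f$ is provably recursive, this argument proves in $\mathsf{ACA}_0$, and hence in $\mathsf{PA}$, that $\ell$ is total. ∎

We also fix functions $G_0,G_1,\dots$. If $a$ codes a $\mathsf{PA}$-proof that some program is total, let $G_a(y)$ be $y+1$ plus the sum of the codes of its computations on inputs at most $y$. Otherwise let $G_a(y)=y+1$.

Each $G_a$ is increasing and provably recursive, and every provably recursive function lies strictly below some $G_a$. The relation $G_a(y)=z$ is primitive recursive in $a,y,z$.

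## 3 Completeness and corollaries

Suppose that $A$ is underivable, but that $A^*$ has a cut-free derivation. We shall construct an infinite branch in that derivation, along which the sequents correspond to underivable modal sequents. The main task is to keep the numbers on the branch too small to serve as certain witnesses.

### 3.1 The substitution

**Definition 8.** A *scale* is a sequence $0=y_0<y_1<\cdots$ with primitive recursive range. Its *windows* are the intervals $[y_j,y_{j+1})$. The *colour* of the $j$-th window is the exponent of $2$ in $j+1$. We write $\nu(m)$ for the least $y_j>m$.

Let $w(i,y,z)$ be an atomic formula expressing: if a window of colour $i$ starts at $y$, then $z=\nu(y)$. The substitution associated with the scale is
$$P^*(\vec x):=\forall y\,\exists z\ w(\langle P,\vec x\rangle,y,z),$$
where $\langle P,\vec x\rangle$ is an injective primitive recursive coding.

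Each atomic statement thus receives a colour, and says that every window of that colour comes to an end. Colour $i$ occurs among any $2^{i+1}$ consecutive windows.

### 3.2 Following a derivation

In this subsection we fix a formula $H$, a scale, and one of the two calculi. We also fix an underivable sentence $A$ and a primitive recursive cut-free derivation of ${}\Rightarrow A^*$.

Modal sentences may now contain numerals, which behave in deductions as free variables. The sentence $A$ contains none.

The *size* $\|\sigma\|$ of a node is the largest code of a node, code of an ordinal, or witness occurring on the path from the root to $\sigma$, including the inference at $\sigma$. Choose a non-decreasing primitive recursive $s$, with $s(m)\ge m$, such that:

- if $\|\sigma\|,k\le m$, then the $k$-th premise of $\sigma$ has size at most $s(m)$;
- if $P$ occurs in $A$ and $\vec n\le m$, then $\langle P,\vec n\rangle\le s(m)$.

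Put $f_0(m)=s(m+1)$ and $g(y)=f_0^\sharp(s(y))$. The function $g$ is provably recursive. A window starting at $y$ is *long* if $\nu(y)>g(y)$.

The next definition records which arithmetical sentences we accept and which we reject. These need not be the true and the false ones.

**Definition 9.** A *stance* is a triple $(c,\mathcal P,\mathcal N)$, where $c\ge1$ and $\mathcal P,\mathcal N$ are sets of arithmetical sentences, such that:

1. The atomic members of $\mathcal P$ are exactly the true atomic sentences, and those of $\mathcal N$ are exactly the false ones. Moreover, $H(c)\in\mathcal N$.
2. $\mathcal P$ contains both components of each of its conjunctions, and all instances of each of its universal sentences.
3. $\mathcal P$ contains a component of each of its disjunctions, and an instance $\varphi(k)$ with $k\le c$ of each of its sentences $\exists x\,\varphi$.
4. If $(\varphi\to\psi)\in\mathcal P$, then $\psi\in\mathcal P$ or $\varphi\in\mathcal N$.

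**Definition 10.** A *position* for a stance consists of a node $\sigma$, a finite set $\Theta$ of modal sentences, and a modal sentence $C$. We require that $\Theta\nvdash C$ and that all numerals in $\Theta,C$ be at most $\|\sigma\|$. Each hypothesis at $\sigma$ must have at least one of these forms:

- **(h1)** $B^*$, with $B\in\Theta$;
- **(h2)** $H(n)\to B^*$, where either $B\in\Theta$, or $n=c$ and $\Box B\in\Theta$;
- **(h3)** $\exists z\,w(i,y,z)$, where $y\le\|\sigma\|$ and $i$ codes an atomic sentence in $\Theta$;
- **(h4)** a member of $\mathcal P$.

The goal must have one of the following kinds, and its kind is recorded in the position:

- **(g1)** $C^*$;
- **(g2)** $H(n)\to C^*$, with $H(n)\in\mathcal P$;
- **(g3)** $\exists z\,w(i,y,z)$, where $C$ is atomic with code $i$;
- **(g4)** a member of $\mathcal N$, with $C=\bot$.

A position is *initial* if $\|\sigma\|\le c$ and its goal is not of kind (g3). It is *final* if a right rule is applied at $\sigma$ and one of the following holds:

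- **(I)** The goal has kind (g1), and $C$ has the form $\Box B$.
- **(II)** The goal has kind (g4), and no premise of index at most $c$ has both its goal in $\mathcal N$ and its new hypothesis, if any, in $\mathcal P$.

For a non-decreasing recursive function $G$ with $G(m)>m$, put
$$q(m)=2^{s(m)+1},\qquad f(m)=s\bigl(G^{q(m)}(m)\bigr),\qquad R_G(c)=f(f^\sharp(c)).$$
The function $R_G$ is recursive, and it is provably recursive when $G$ is.

**Lemma 11.** Fix a stance $(c,\mathcal P,\mathcal N)$. Suppose that $\nu\le G$ on $[c,R_G(c)]$ and that every window starting in this interval is long. Then from each initial position we can follow the derivation to a final position. Its node, and all premises of that node with index at most $c$, have size at most $R_G(c)$.

*Proof.* At a position, atomic hypotheses are true and an atomic goal is false. So its sequent is not an axiom. We describe how to pass from a non-final position to a position at one of its premises. A repetition changes nothing.

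*Left rules on a hypothesis $B^*$ of kind (h1).*

- If $B$ is a conjunction or a universal sentence, add to $\Theta$ the component used by the rule.
- If $B$ is a disjunction, one disjunct can be added to $\Theta$ without making $C$ derivable. Add it and take the corresponding premise.
- If $B=\exists x\,B'$, take premise $k=\|\sigma\|+1$ and add $B'(k)$. Since $k$ is fresh, $C$ remains underivable.
- If $B=B_0\to B_1$ and $\Theta\vdash B_0$, take the second premise and add $B_1$. If $\Theta\nvdash B_0$, take the first premise and replace $C$ by $B_0$, with kind (g1).
- If $B=\Box B'$, take premise $c$. The new hypothesis has kind (h2).
- If $B$ is atomic, the rule is $\forall$-left, and the new hypothesis has kind (h3).

*Other left rules.*

- For (h2), take the second premise if $B\in\Theta$. Otherwise take the first, whose goal $H(c)$ has kind (g4).
- For (h3), take the least $z$ for which $w(i,y,z)$ holds. It is $0$ or $\nu(y)$. Call this step an *answer*.
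- For (h4), Definition 9 provides a premise of index at most $c$ that either adds a member of $\mathcal P$ or has its goal in $\mathcal N$.

Whenever the goal acquires kind (g4), we replace $C$ by $\bot$. This is allowed because $\Theta\nvdash C$ implies $\Theta\nvdash\bot$.

*Right rules on a goal of kind (g1).*

- For a conjunction, choose an underivable conjunct.
- For a disjunction or an existential sentence, the component used by the rule is underivable.
- For an implication, add its antecedent to $\Theta$ and continue with its consequent.
- For a universal sentence, take the fresh index $\|\sigma\|+1$.
- For an atomic $C$ with code $i$, take as index the least $y>\max(c,\|\sigma\|)$ at which a window of colour $i$ starts. The new goal has kind (g3). Call this step a *challenge*.

*Other right rules.* For (g2), the premise adds $H(n)\in\mathcal P$ and has goal $C^*$. For (g4), a suitable premise of index at most $c$ exists because the position is not final. For (g3), we show below that the witness is smaller than $\nu(y)$. The new goal is then a false atomic sentence, of kind (g4).

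*The overall bound.* Write $m=\max(c,\|\sigma\|)$ at each position, so that initially $m=c$. We show by induction that each step changes $m$ to at most $f(m)$.

If this has held so far, Lemma 7 gives $m\le f^\sharp(c)$, and hence $f(m)\le R_G(c)$. It follows that $\nu^j(m)\le G^j(m)$ for all $j\le q(m)$. An answer uses an index at most $\nu(m)$. A challenge uses an index at most $\nu^{q(m)}(m)$, because its colour is at most $s(m)$. Every other step uses an index at most $m+1$. In all cases the new value of $m$ is at most $f(m)$. We also see that each challenge selects a long window.

*The bound after a challenge.* Suppose that a challenge selects the window of colour $i$ starting at $y$. Immediately afterwards, $y\le m\le s(y)$. We claim that $m\le g(y)$ for as long as this goal of kind (g3) persists.

Assume that $m\le g(y)<\nu(y)$ at such a position. An answer concerns a colour different from $i$, since $C\notin\Theta$. If its index is not $0$, it is therefore the endpoint of a different window starting at most at $m$. That window precedes the selected one, so the index is at most $y$. Thus every step that keeps the goal uses an index at most $m+1$, and changes $m$ to at most $f_0(m)$. Lemma 7 now gives $m\le f_0^\sharp(s(y))=g(y)$ at the next position too.

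Any witness offered for the goal is therefore smaller than $\nu(y)$, as required.

Since ordinals decrease, we reach a final position. Its premises of index at most $c$ have size at most $s(m)\le R_G(c)$. ∎

At a final position we change the stance. This is where the modal rules enter.

**Lemma 12.** Let $(\sigma,\Theta,C)$ be final for $(c,\mathcal P,\mathcal N)$, and let $\sigma'$ be a premise of $\sigma$. Let $(c',\mathcal P',\mathcal N')$ be a stance with $\mathcal P\subseteq\mathcal P'$ and $\|\sigma'\|\le c'$. Then $\sigma'$ carries an initial position for the new stance in each of these cases:

1. The position has type (I), with witness $n$, and $H(n)\in\mathcal P'$.
2. The position has type (II), the calculus is $\mathsf{QIEL}$, the goal of $\sigma'$ is in $\mathcal N'$, and its new hypothesis, if any, is in $\mathcal P'$.

*Proof.* Replace $\Theta$ by $\Theta^\circ$. Every hypothesis of kind (h2) now satisfies the first alternative, which does not mention $c$. The other hypotheses keep their kinds. In case 1, $C=\Box B$, and the new goal has kind (g2) for $B$. In case 2, it has kind (g4). Lemma 2 gives the required underivability in both cases. ∎

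### 3.3 Belief

Assume that $\forall x\,D(x)$ is true, and is not provable in $\mathsf{PA}$ from true $\Pi_1$ sentences. Let $F(n)$ be the least number such that every $D(x)$ with $x\le n$ has a witness at most $F(n)$.

**Lemma 13.** For each $b$, there are infinitely many $c$ with $F(c)>G_b(c)$.

*Proof.* Otherwise $F\le G_b+k$ for some constant $k$. The sentence
$$\forall x\,\forall t\,\bigl(G_b(x)=t\to\exists z\le t+k\ d(x,z)\bigr)$$
is then a true $\Pi_1$ sentence. Together with the totality of $G_b$, it implies $\forall x\,D(x)$. ∎

**Lemma 14.** There is a scale with the following property. For all $a,b$, there are arbitrarily large $c$ such that $F(c)>G_b(c)$ and every window $[y,y')$ meeting $[c,G_b(c)]$ satisfies $y'=G_a(y)$.

*Proof.* List all pairs $(a,b)$ primitive recursively, each infinitely often. Build the scale in consecutive blocks, one for each entry of the list.

In a block for $(a,b)$ beginning at $y$, generate $G_a(y),G_a^2(y),\dots$. End the block at the first generated point $e$ for which some $c\ge y$ satisfies
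$$G_b(c)<e\qquad\text{and}\qquad F(c)>G_b(c).$$
Each block ends by Lemma 13, and this $c$ has the required properties.

The test for ending a block needs only searches bounded by $e$. Hence the points of the scale up to any given number can be listed primitive recursively. ∎

**Theorem 15 (Completeness for belief).** Let $\forall x\,D(x)$ be a true $\Pi_2$ sentence that is not provable in $\mathsf{PA}$ from true $\Pi_1$ sentences. Interpret $\Box$ by $H_D$. There is a substitution of $\Pi_2$ formulas such that, for every sentence $A$,
$$\mathsf{QIEL}^-\vdash A\iff\mathsf{HA}\vdash A^*\iff\mathsf{HA}^+\vdash A^*.$$
In particular, the logic of $H_D$ is $\mathsf{QIEL}^-$.

*Proof.* Use the scale of Lemma 14. By soundness, it suffices to refute the supposition that $A$ is underivable and $\mathsf{HA}^+\vdash A^*$. Fix a derivation of $A^*$ by Proposition 6. Choose $a$ with $G_a>g$, and then choose $b$ with $G_b\ge R_{G_a}$.

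Call $c\ge1$ *suitable* if it has the properties in Lemma 14 for this pair. For suitable $c$, the assumptions of Lemma 11 hold with $G=G_a$. Choose $x_c\le c$ such that $D(x_c)$ has no witness at most $G_b(c)$. Define a stance as follows:

- $\mathcal P_c$ consists of the true atomic sentences, and the sentences $D(n)$ and $H(n)$ with $F(n)\le c$;
- $\mathcal N_c$ consists of the false atomic sentences, $H(c)$ and $D(x_c)$.

For sufficiently large suitable $c$, the root carries an initial position with $\Theta=\varnothing$ and $C=A$. Lemma 11 leads to a final position.

That position cannot have type (II). A right rule on $H(c)$ has the premise of index $x_c$, with goal $D(x_c)$. A right rule on $D(x_c)$ has a witness at most $G_b(c)$, so its premise has a false atomic goal.

The position therefore has type (I), with some witness $n$ and premise $\sigma'$. Choose a suitable $c'\ge\max(c,F(n),\|\sigma'\|)$. By Lemma 12, $\sigma'$ carries an initial position for the stance of $c'$. Repeating the argument produces an infinite branch, which is impossible. ∎

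For completeness over $\mathsf{HA}^+$, the assumptions on $D$ are also necessary. If some $D(n)$ is false, then $\mathsf{HA}^+\vdash(\Box\bot)^*$. If $\mathsf{PA}$ proves $\forall x\,D(x)$ from true $\Pi_1$ sentences, so does $\mathsf{HA}$, since the two theories have the same $\Pi_2$ theorems [7]. In that case $\mathsf{HA}^+\vdash(\Box P\to P)^*$.

### 3.4 Knowledge

Fix a classical tautology $\theta(p_1,\dots,p_r)$, and let $H=H_\theta$. Put
$$\mathrm{Lin}:=\bigwedge_{i,j\le r}\bigl((p_i\to p_j)\vee(p_j\to p_i)\bigr).$$
We take $\mathsf{LLPO}$ in the form
$$\forall x\,\forall x'\,\bigl((x{\downarrow}\to x'{\downarrow})\vee(x'{\downarrow}\to x{\downarrow})\bigr).$$
Comparison of witnesses shows that this is equivalent in $\mathsf{HA}$ to the usual form, $\neg(\varphi\wedge\psi)\to\neg\varphi\vee\neg\psi$ for $\Sigma_1$ formulas (see [2] for these principles).

We begin with an obstruction that uses the quantifiers of the modal language.

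**Lemma 16.** There is a classically satisfiable, $\Box$-free sentence $M$ such that $\mathsf{HA}\vdash M^*\to\mathsf{LLPO}$ for every substitution.

*Proof.* Take a register machine that, on input $x,x'$, tries $z=0,1,\dots$. It stops in state $0$ if $T(x,0,z)$, and otherwise stops in state $1$ if $T(x',0,z)$. Use letters $Z$ and $S$ for zero and successor, and a letter $C_q$ for each state $q$, with one argument for each register.

Let $M$ be the conjunction of the universal closures of the following formulas. In the clauses for instructions, only the affected register is displayed.

- $\exists u\,Z(u)$ and $\exists v\,S(u,v)$.
- For an increment from $q$ to $q'$: $S(u,v)\to(C_q(u)\leftrightarrow C_{q'}(v))$.
- For a test at $q$ that passes to $q'$ on zero, and otherwise decrements and passes to $q''$: both $Z(u)\to(C_q(u)\leftrightarrow C_{q'}(u))$ and $S(v,u)\to(C_q(u)\leftrightarrow C_{q''}(v))$.
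- $C_0(\vec u)$, $\neg C_1(\vec u)$, and $C_{\mathrm{start}}(\vec u)\vee\neg C_{\mathrm{start}}(\vec u)$.

The sentence holds in $\mathbb N$ when $C_q(\vec u)$ means that the run from that configuration stops in state $0$.

Now reason in $\mathsf{HA}+M^*$. Say that $u$ represents $n$ if an $S^*$-chain of length $n$ leads from an element satisfying $Z^*$ to $u$. By induction, every number has a representative. Given $x,x'$, choose representatives $\vec u$ for the initial register contents. By induction on the run, each later configuration, in state $q$, has representatives $\vec v$ with
$$C^*_{\mathrm{start}}(\vec u)\leftrightarrow C_q^*(\vec v).$$
If $C^*_{\mathrm{start}}(\vec u)$ holds, the machine cannot stop in state $1$, and so $x'{\downarrow}\to x{\downarrow}$. If its negation holds, the machine cannot stop in state $0$, and so $x{\downarrow}\to x'{\downarrow}$. ∎

For completeness, we shall sometimes treat a halting program as if it diverged. The rest of the branch must then stay below its halting computation. The next lemma supplies programs with small indices whose computations are far enough apart.

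**Lemma 17.** Let $h$ be a non-decreasing recursive function with $h(m)\ge m$. There are a primitive recursive function $(\alpha,x)\mapsto S_\alpha(x)$ and a partial recursive function $(\alpha,x)\mapsto E_\alpha(x)$ such that, for every $\alpha<\varepsilon_0$ and every halting program $x$:

1. $S_\alpha(x)$ halts, and $|S_\alpha(x)|>h(|x|)$;
2. $|S_\alpha(x)|>E_\beta(x)$ for every $\beta<\alpha$ with code at most $|x|$;
3. $E_\alpha(x)$ is defined and equals $\bigl|S_\alpha^{\,h(|x|)+r+2}(x)\bigr|$.

*Proof.* Given an index for $E$, the $s$-$m$-$n$ theorem provides a program $S_\alpha(x)$ that runs $x$ and then outputs the maximum of the finitely many lower bounds in 1 and 2. By the recursion theorem, we can choose the index so that $E$ is defined by the equation in 3.

Termination follows by induction on $\alpha$. If the earlier $E_\beta$ are defined on halting programs, then $S_\alpha$ preserves halting. So do its iterates, and hence $E_\alpha$ is defined on halting programs. ∎

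**Proposition 18.** Use the scale $y_{j+1}=\max_{a\le j}G_a(y_j)$. If $\mathrm{Lin}\to\theta$ is not intuitionistically derivable, then $\mathsf{HA}^+\vdash A^*$ implies $\mathsf{QIEL}\vdash A$.

*Proof.* Take a finite Kripke model $Q$ whose root forces $\mathrm{Lin}$ but not $\theta$. The truth sets of the $p_i$ are linearly ordered by inclusion. Renumbering the variables changes $H$ only up to provable equivalence, so we may assume that
$$q\Vdash p_i\iff i\le\lambda_Q(q)$$
for a monotone map $\lambda_Q:Q\to\{0,\dots,r\}$.

Suppose that $A$ is underivable and $\mathsf{HA}^+\vdash A^*$, and fix a derivation by Proposition 6. All sufficiently late windows are long.

Let $\mathrm{ack}$ be a recursive function, with $\mathrm{ack}(m)>m$, that eventually dominates every primitive recursive function. Apply Lemma 17 to
$$h(m)=\max_{k\le m}R_\nu(\mathrm{ack}(k)).$$
Choose $m_0$ so that all windows starting at or above $m_0$ are long, and so that
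$$\bigl\langle S_\alpha^2(u),\dots,S_\alpha^{r+1}(u)\bigr\rangle\le\mathrm{ack}(m)\quad\text{whenever }m\ge m_0\text{ and }\alpha,u\le m.\tag{1}$$

*Plans.* A *plan* at a node $\sigma$, with $\alpha=o(\sigma)$, consists of halting programs $u_0,\dots,u_{t+1}$, a finite rooted poset $K$, and a monotone map $\lambda:K\to\{0,\dots,t\}$ that vanishes at the root. Writing $m=|u_0|$, we require
$$m_0,\ \|\sigma\|,\ u_1,\dots,u_t\ \le\ m,\qquad E_\alpha(u_j)<|u_{j+1}|\quad(0\le j\le t).$$

A program is *finished* if it halts with $|x|\le m$. It is *pending* if it is one of $u_1,\dots,u_t$. It is *abandoned* if it has no halting computation below $|u_{t+1}|$. These three classes are disjoint.

A *combination* is a propositional combination of atomic sentences and sentences $x{\downarrow}$ with $x$ in one of these classes. We interpret combinations on $K$. Atomic sentences have their true values everywhere. The sentence $x{\downarrow}$ is forced everywhere if $x$ is finished, and nowhere if $x$ is abandoned. For pending programs, $q\Vdash u_j{\downarrow}$ exactly when $j\le\lambda(q)$.

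The plan determines a stance with $c=\mathrm{ack}(m)$:

- $\mathcal P$ consists of the combinations forced at the root, and those $H(n)$ for which every $x\le n$ is finished or abandoned;
- $\mathcal N$ consists of the combinations not forced at the root, and $H(c)$.

Definition 9 is satisfied. The instances of an accepted $H(n)$ are forced because $\theta$ is a tautology and their components have constant truth values on $K$. An accepted $x{\downarrow}$ has a witness at most $m$. The other conditions follow from the forcing clauses.

At the root of the derivation there is a plan with $t=0$ and a one-point $K$: choose $|u_0|$ large, and then $|u_1|>E_\alpha(u_0)$. Its stance has an initial position with $\Theta=\varnothing$ and $C=A$.

It suffices to show that any plan with an initial position leads to another at a strictly later node. This will give an infinite branch.

*Room for the next plan.* Apply Lemma 11 with $G=\nu$. We shall pass from the resulting final position to a premise $\sigma'$ of index at most $c$. Then $\|\sigma'\|\le h(m)$, and $\beta=o(\sigma')$ is smaller than $\alpha$ and has code at most $h(m)$.

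For a chosen $j\le t$, write $v_i=S_\alpha^i(u_j)$. Lemma 17 gives
$$h(m)<|v_1|<|v_2|<\cdots,\qquad E_\beta(v_i)<|v_{i+1}|\quad(i\ge1),\tag{2}$$
$$|u_j|<|v_i|<|u_{j+1}|\qquad(1\le i\le h(m)+r+2).\tag{3}$$
In particular, $h(m)<|u_1|$. Hence also
$$E_\beta(u_i)<|S_\alpha(u_i)|\le E_\alpha(u_i)<|u_{i+1}|\qquad(1\le i\le t).\tag{4}$$
These inequalities verify the numerical conditions for all the plans below.

A rejected conjunction or disjunction cannot be the goal of a final position. Nor can a rejected $x{\downarrow}$, since any witness offered is at most $h(m)<|u_1|$ and so gives a false atomic goal. Three cases remain.

*Case 1: type (II), with a combination $\varphi\to\psi$ as goal.* Choose $q\in K$ forcing $\varphi$ but not $\psi$, and put $j=\lambda(q)$. The new plan has programs
$$v_1,\ u_{j+1},\dots,u_{t+1},$$
the poset of points at or above $q$, and the map $\lambda-j$. On this poset, every old combination keeps its interpretation. Thus $\mathcal P\subseteq\mathcal P'$, $\varphi\in\mathcal P'$ and $\psi\in\mathcal N'$.

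In the other two cases, choose a maximal point $q$ of $K$ and put $j=\lambda(q)$. The new plan will use only programs $v_i$ in the range of (3). Thus $u_1,\dots,u_j$ become finished and $u_{j+1},\dots,u_t$ become abandoned. Programs already finished or abandoned remain so. Every old combination then has, throughout the new model, the value it had at $q$. Hence $\mathcal P\subseteq\mathcal P'$ again.

*Case 2: type (II), with goal $H(c)$.* Take the premise of index $\langle v_2,\dots,v_{r+1}\rangle$, which is at most $c$ by (1). Its goal is
$$\theta(v_2{\downarrow},\dots,v_{r+1}{\downarrow}).$$
Let $l$ be the value of $\lambda_Q$ at the root. The new plan has programs $v_{l+1},\dots,v_{r+2}$, poset $Q$, and map $\lambda_Q-l$. Its pending programs are at most $c\le h(m)<|v_{l+1}|$, as required. The sentence $v_{i+1}{\downarrow}$ is forced exactly where $p_i$ is. So the new goal belongs to $\mathcal N'$.

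*Case 3: type (I), with witness $n\le h(m)$.* Among the $n+2$ disjoint open intervals
$$\bigl(|v_i|,|v_{i+1}|\bigr),\qquad1\le i\le n+2,$$
one contains no halting computation of a program $x\le n$. For that $i$, take the plan with programs $v_i,v_{i+1}$ and a one-point poset. Every $x\le n$ is now finished or abandoned. So $H(n)\in\mathcal P'$.

In each case, Lemma 12 supplies an initial position at $\sigma'$ for the new plan. ∎

**Theorem 19 (Completeness for knowledge).** For a classical tautology $\theta$, the following are equivalent:

1. The logic of $H_\theta$ is $\mathsf{QIEL}$.
2. $\mathsf{HA}+\mathsf{LLPO}$ does not prove $\forall y\,H_\theta(y)$.
3. $\mathrm{Lin}\to\theta$ is not derivable in intuitionistic propositional logic.

Moreover, there is one substitution of $\Pi_2$ formulas such that, for every $\theta$ satisfying these conditions and every sentence $A$,
$$\mathsf{QIEL}\vdash A\iff\mathsf{HA}\vdash A^*\iff\mathsf{HA}^+\vdash A^*.$$

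*Proof.* Propositions 4 and 18 give $3\Rightarrow1$ and the last claim. If $\mathrm{Lin}\to\theta$ is derivable, $\mathsf{LLPO}$ implies $\forall y\,H_\theta(y)$. This gives $2\Rightarrow3$.

Suppose that 2 fails. Let $M$ be as in Lemma 16, and let $P$ be a new letter of arity zero. Then
$$M\to(\Box P\to P)$$
belongs to the logic of $H_\theta$. To see that it is underivable in $\mathsf{QIEL}$, read $\Box$ as $\neg\neg$. Take a two-point Kripke chain with the same classical model of $M$ at both points, and force $P$ only at the top. Thus 1 fails. ∎

### 3.5 Further properties

We first return to verification by a trusted theory.

**Corollary 20 (Certified searches).** Let $U$ be a $\Sigma_1$-sound, recursively axiomatized extension of $\mathsf{PA}$, with a standard primitive recursive proof predicate. Let $D(x)$ say: if $x$ is a $U$-proof that a program halts, then that program halts. The logic of $H_D$ is $\mathsf{QIEL}^-$.

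*Proof.* The sentence $\forall x\,D(x)$ is true, and expresses $\Sigma_1$-reflection for $U$. Suppose that it follows in $\mathsf{PA}$ from a true $\Pi_1$ sentence $\pi$. Applying reflection to $\neg\pi$, we find that $U+\pi$ proves its own consistency. But $U+\pi$ is consistent by $\Sigma_1$-soundness, contrary to Gödel's second theorem. So Theorem 15 applies. ∎

The same conclusion holds for the Paris–Harrington principle, which is equivalent in $\mathsf{PA}$ to $\Sigma_1$-reflection for $\mathsf{PA}$ [14].

**Corollary 21.** Let $\theta$ be a classical tautology in one variable that is not intuitionistically derivable. Then the logic of $H_\theta$ is $\mathsf{QIEL}$. This includes Markov's principle $\neg\neg p\to p$, excluded middle $p\vee\neg p$, and weak excluded middle $\neg p\vee\neg\neg p$.

*Proof.* For one variable, $\mathrm{Lin}$ is derivable. ∎

Finally, the structural rules studied in [15] have a direct arithmetical explanation.

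**Corollary 22.** For sentences, both $\mathsf{QIEL}^-$ and $\mathsf{QIEL}$ have the disjunction property and admit the reflection rule from $\Box A$ to $A$.

*Proof.* Fix an interpretation from Corollary 20 or 21, with its uniform substitution. The additional axioms of $\mathsf{HA}^+$ are Harrop formulas, so this theory has the disjunction and numerical existence properties [20]. The first transfers to the calculus by completeness. If $\Box A$ is derivable, the second gives $\mathsf{HA}^+\vdash H(n)\to A^*$ for some $n$. Since $\mathsf{HA}^+$ decides each $\Sigma_1$ sentence correctly, it proves $H(n)$. Hence it proves $A^*$, and $A$ is derivable. ∎

## Conclusion and related works

The single rule of [15] captures all the first-order laws that $\mathsf{HA}$ proves for verification by certified searches. Adding consistency gives the corresponding result for finitely many uses of a $\Sigma_1$ classical principle, exactly when that principle does not follow from $\mathsf{LLPO}$.

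The closest method is Leivant's [10]. The use of normal infinitary derivations and of $\Pi_2$ substitutions comes from his work, and the $\Box$-free part of our results over $\mathsf{HA}$ is his theorem. Van Oosten [13] gives a semantic proof of a related statement. The additional difficulty here is that the interpretation of $\Box$ is prescribed, so that only the predicate letters can be chosen.

Bounding witnesses by ordinal descent is familiar from the study of provably recursive functions [5]. The scales resemble Ladner's delayed diagonalization [9]. Abandoning a halting program is a finite counterpart of passing to an initial segment of a model of arithmetic, as in [8]. Lemma 16 adapts the usual encoding of inseparable sets in predicate logic.

Quantified intuitionistic epistemic logics have been studied by Su and Sano [19] and by Rogozin [17]. Reading a modality as truth under a constraint is familiar from lax logic [6], and idempotent modalities generated by oracles are studied by Ahman and Bauer [1]. Arithmetical readings through provability lead to logics with Löb's scheme, as in Visser and Zoethout [22] and Onoprienko and Vereshchagin [12]. Our interpretation differs from Protopopescu's [16], and does not settle completeness for his explicit systems.

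Some questions remain. When the principle follows from $\mathsf{LLPO}$, its logic properly extends $\mathsf{QIEL}$, but we have not axiomatized it. For $\mathsf{LLPO}$ itself, we do not know whether that logic is recursively enumerable. We have also left open the logic, over $\mathsf{HA}$, of an unprovable $\Pi_2$ sentence that follows from true $\Pi_1$ sentences.
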